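# A square-root law for asymmetric Dynkin ghost games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a symmetric preemption game in which each player has a competitor with probability $p$. Without consolation or immediate stopping, its known equilibrium leaves each player the fraction $1-p$ of the single-player value. We determine how far this rule can fail when the two payoffs differ by a factor of at most $\kappa=e^\varepsilon$. We assume that all martingales are continuous and that the player with priority does not stop at time zero. We prove an explicit upper bound on equilibrium values, which allows for consolation, and we construct three-dimensional games without consolation that attain it up to the factor $\kappa$. Without consolation, the largest possible fraction is $(1-p)(1+\sqrt{2\lambda\varepsilon/\pi}+o(\sqrt\varepsilon))$ as $\varepsilon\to0$, where $\lambda=-\ln(1-p)$, and it is $(1-p)^{2/(1+\kappa)+o(1)}$ as $p\to1$. For one-dimensional Brownian motion we construct games, depending on $\varepsilon$, in which equilibria exist and every equilibrium gives both players a gain of order $\sqrt\varepsilon$.

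## 1 Introduction

An investor who suspects that a rival is watching the same opportunity can always ignore the suspicion. If the rival exists with probability $p$, this secures the *safety level* $(1-p)V$, where $V$ is the value without competition. De Angelis and Ekström [7] found that when the rivals have the same payoff, preemption destroys everything above the safety level, unless stopping is immediate.

Ekström and Wang [9] introduced **asymmetric payoffs** and **consolation** into this game. Their explicit solutions start from an indifference principle: one of the players is willing to outlast the other, and this determines that player's value. Without consolation, the value so obtained is again the safety level. The principle works for symmetric games and for some asymmetric ones. One might therefore expect it to hold up to an error $O(\varepsilon)$ when the payoffs agree up to a factor $\kappa=e^\varepsilon$.

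We show that it does not, and we find the size of the error. Assume that all martingales are continuous, and consider equilibria in which the player with priority does not stop at time zero. Suppose that there is no consolation and that both players have competition with probability $p=1-e^{-\lambda}$. Let $V$ be the single-player value of the larger of the two payoffs. Then the largest value that both players can obtain in equilibrium, over all such games, is
$$
(1-p)V\Big(1+\sqrt{2\lambda\varepsilon/\pi}+o(\sqrt\varepsilon)\Big)\ \text{ as }\varepsilon\to0,\qquad (1-p)^{\frac2{1+\kappa}+o(1)}\,V\ \text{ as }p\to1 .
$$
Thus, starting from a symmetric game, one can make both players better off by order $\sqrt\varepsilon$ by *lowering* their payoffs by a fraction $\varepsilon$. For a fixed asymmetry, however small, the ratio of the value to the safety level is unbounded. The extremal games are three-dimensional. Both effects also occur in the one-dimensional setting of [9], where we do not determine the best constant or exponent.

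The mechanism resembles Banach's matchbox problem [10, Ch. VI]. Each player has a unit of stopping probability to spend, and the asymmetry lets the underlying process decide who spends the next portion, of size about $\varepsilon$. When one player runs out, the other has about $\sqrt\varepsilon$ left. This unspent probability is competition that never takes place.

### 1.1 Literature review

Preemption under potential competition was studied in [4]. The closest works to ours are [7] and [9], which construct particular equilibria by verification. In [8], the value $(1-p)V$ is obtained in a controller-and-stopper game and is proposed as a rule of thumb for games in which the ghost stops. We know of no earlier quantitative bound on the effect of asymmetry in these games. For symmetric games with a known competitor, bounds on equilibrium payoffs appear in [12], and equilibria that use local times appear in [6].

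There is a static analogue in price competition with captive customers. There, profits can exceed the safety level when public information makes the firms' captive shares unequal [1, 2], or when the firms have private information [3]. In our game nobody receives a signal about the existence of the rival. The beliefs separate only through equilibrium play.

Our upper bound follows Burkholder's method of special functions [5]. The max–min recursion in Section 5 is in the spirit of the game used by Kohn and Serfaty [11] for motion by curvature.

### 1.2 Preview

Section 2 describes the game. Section 3 proves the upper bound (Theorem 3.2), with consolation and with unequal probabilities of competition. Section 4 constructs the extremal games (Theorem 4.1) and derives the asymptotics above. Section 5 treats one-dimensional Brownian motion (Theorem 5.1).

## 2 Problem formulation

We use the model of [9], except that the state may be multi-dimensional, as in [7]. Let $X$ be a continuous strong Markov process in a subset of $\mathbb R^d$, started at $x$, and let $\mathbb F=(\mathcal F_t)$ be its usual filtration. Fix a discount rate $r\ge0$ and payoff functions $g_i\ge h_i\ge0$, $i=1,2$. For $f\geq 0$ write
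$$
V^f(x)=\sup_\tau\mathbb E_x[e^{-r\tau}f(X_\tau)],\qquad \tau_f=\inf\{t\ge 0:V^f(X_t)\le f(X_t)\},
$$
where payoffs vanish on $\{\tau=\infty\}$.

**Assumption 2.1.**

1. The functions $g_i$, $V^{g_i}$ and $V^{h_i}$ are continuous. From every starting point, $\sup_te^{-rt}g_i(X_t)$ is integrable, $e^{-rt}V^{g_i}(X_t)$ and $e^{-rt}V^{h_i}(X_t)$ are supermartingales, and $\tau_{g_i}$ and $\tau_{h_i}$ are optimal.
2. Every $\mathbb F$-martingale is continuous.

This assumption is in force throughout. Its second part is not imposed in [9]. It holds for a stopped Brownian filtration, and it implies that every stopping time is predictable.

We always write $j=3-i$. Player $i$ has competition with probability $p_i\in(0,1)$, and we put $\lambda_i=-\ln(1-p_i)$. A strategy is an adapted, non-decreasing, right-continuous process $\Gamma^i$ with values in $[0,1]$ and $\Gamma^i_{0-}=0$. The player draws $v$ uniformly from $(0,1)$ and stops at
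$$
\gamma_i(v)=\inf\{t\ge 0:\Gamma^i_t>v\}.
$$
The first to stop receives $g_i$, a forestalled player receives $V^{h_i}$, and Player 2 has priority at ties. Set
$$
G^i_t=e^{-rt}g_i(X_t),\qquad H^i_t=e^{-rt}V^{h_i}(X_t),\qquad A^i_t=1-p_i\Gamma^j_t,
$$
with $G^i_\infty=0$. By [9, Lemma 2.5 and Proposition 2.6], the expected payoff of Player $i$ is $\int_0^1\mathbb E[R^i_{\gamma_i(v)}]\,dv$, where
$$
R^1_t=A^1_tG^1_t+p_1\int_{[0,t]}H^1\,d\Gamma^2,\qquad R^2_t=A^2_{t-}G^2_t+p_2\int_{[0,t)}H^2\,d\Gamma^1 .
$$
Hence $(\Gamma^1,\Gamma^2)$ is a Nash equilibrium exactly when, for $i=1,2$ and almost every $v$, the time $\gamma_i(v)$ maximises $\mathbb E[R^i_\tau]$. We denote the equilibrium values by $u_1,u_2$. Stopping at $\tau_{g_i}$ shows that $u_i\ge(1-p_i)V^{g_i}(x)$.

**Definition 2.2.** Let $\kappa>1$. The game is *$\kappa$-asymmetric* if the first-mover advantages $f_i=(g_i-V^{h_i})^+$ satisfy $f_1\le\kappa f_2$ and $f_2\le\kappa f_1$. It is *without consolation* if $h_1=h_2=0$, and we then write $V=V^{g_1\vee g_2}$.

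**Remark 2.3.** We consider equilibria with $\Gamma^2_0=0$. If $\Gamma^2_0>0$, then $u_2=g_2(x)$, which can be as large as $V^{g_2}(x)$ even in a symmetric game. The condition $\Gamma^2_0=0$ is automatic when $g_2(x)<(1-p_2)V^{g_2}(x)$.

Our examples are verified with the following version of [9, Theorem 3.1].

**Lemma 2.4.** *Consider a game without consolation, and strategies that reach $1$ in finite time. Suppose that, for $i=1,2$, there is a bounded martingale $M^i$ with $M^i_t\ge A^i_{t-}G^i_t$ for all $t$ and $M^i_t=R^i_t$ for $d\Gamma^i$-a.e. $t$. Then the strategies form an equilibrium, and $u_i=M^i_0$.*

*Proof.* We have $\mathbb E[R^i_\tau]\le\mathbb E[M^i_\tau]=M^i_0$ for every $\tau$. Equality holds at $\tau=\gamma_i(v)$ for almost every $v$. ∎

## 3 An upper bound for asymmetric games

Let $y_i$ be the continuation value of Player $i$ in excess of the consolation. When Player 2 stops, $y_2$ equals her first-mover advantage. Player 1 could have stopped just before, so $y_2\le\kappa y_1$ at such times. We look for weights that turn this observation into a submartingale $w_1y_1+w_2y_2$.

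For $\ell=(\ell_1,\ell_2)\in[0,\infty)^2$, let $N_1,N_2$ be independent Poisson variables with means $\ell_1/(\kappa^2-1)$ and $\ell_2/(\kappa^2-1)$. Define
$$
w_i(\ell)=\mathbb E\Big[\kappa^{2N_i}\Big(\mathbf 1_{\{N_i<N_j\}}+\tfrac1{1+\kappa}\mathbf 1_{\{N_i=N_j\}}\Big)\Big]
$$
and
$$
W(\ell)=w_1(\ell)+w_2(\ell)=\mathbb E\Big[\kappa^{2(N_1\wedge N_2)}\Big(1-\tfrac{\kappa-1}{\kappa+1}\mathbf 1_{\{N_1=N_2\}}\Big)\Big].\tag{3.1}
$$

**Lemma 3.1.** *The functions $w_i$ are smooth and positive, and*
$$
\partial_i(w_i+\kappa w_j)=w_i,\qquad \partial_iw_j\ge0 .
$$
*If $\ell_i=0$, then $w_i+\kappa w_j=1$, and so $W\le1$.*

*Proof.* Smoothness and positivity are clear from the Poisson series. Take $i=1$ and put
$$
\omega(m,n)=\kappa^{2m}\big(\mathbf 1_{\{m<n\}}+\tfrac1{1+\kappa}\mathbf 1_{\{m=n\}}\big).
$$
Then $P(m,n):=\omega(m,n)+\kappa\,\omega(n,m)$ equals $\kappa^{(2m)\wedge(2n+1)}$. Hence $P(0,n)=1$ and
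$$
P(m+1,n)-P(m,n)=(\kappa^2-1)\,\omega(m,n).
$$
Also, $\omega(n,m)$ is non-decreasing in $m$. The claims now follow from the identity $\partial_1\mathbb E[f(N_1)]=\mathbb E[f(N_1+1)-f(N_1)]/(\kappa^2-1)$. ∎

**Theorem 3.2.** *Under Assumption 2.1, every equilibrium with $\Gamma^2_0=0$ of a $\kappa$-asymmetric game satisfies*
$$
\sum_{i=1}^2w_i(\lambda_1,\lambda_2)\big(u_i-V^{h_i}(x)\big)\le D(x):=\sup_\tau\mathbb E_x\Big[e^{-r\tau}\max_i\,(V^{g_i}-V^{h_i})(X_\tau)\Big].
$$

We first derive necessary conditions for such an equilibrium. Call $v\in(0,1)$ *good* if both $\gamma_i(v)$ are optimal and if, almost surely, $\gamma_2(v)$ is not an atom of $\Gamma^1$ unless it is also an atom of $\Gamma^2$. The countably many atoms of $\Gamma^1$ that are not atoms of $\Gamma^2$ form a $d\Gamma^2$-null set. By Fubini's theorem, almost every $v$ is therefore good.

Fix a good $v$. Put $\sigma=\gamma_1(v)\wedge\gamma_2(v)$ and $F^i=G^i-H^i$, and define
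$$
M^i_t=\mathbb E[R^i_{\gamma_i(v)}\mid\mathcal F_t],\qquad C^i_t=A^i_tH^i_t+p_i\int_{[0,t]}H^i\,d\Gamma^j,\qquad Y^i=M^i-C^i .
$$
Integration by parts gives $C^i_t=H^i_0+\int_0^tA^i_{s-}\,dH^i_s$. So $C^i$ is a continuous non-negative supermartingale, and it is of class (D) because $H^i$ is. Thus $Y^i$ is a continuous submartingale with $Y^i_0=u_i-V^{h_i}(x)$. At finite times,
$$
R^1_t-C^1_t=A^1_tF^1_t,\qquad R^2_t-C^2_t=A^2_{t-}F^2_t.\tag{3.2}
$$

**Lemma 3.3.** *The following hold almost surely, at finite times $t\le\sigma$.*

*(a) $Y^i_t\ge A^i_{t-}(F^i_t)^+$.*

*(b) At a common atom of $\Gamma^1$ and $\Gamma^2$ we have $F^1_t=Y^1_t=Y^2_t=0$. At $d\Gamma^i$-almost every other $t$, the process $A^i$ is continuous and $Y^i_t=A^i_tF^i_t$.*

*(c) If $\sigma<\infty$, then $Y^i_\sigma\le A^i_\sigma e^{-r\sigma}(V^{g_i}-V^{h_i})(X_\sigma)$.*

*Proof.* Since $\gamma_i(v)$ is optimal, any stopping times $\tau\le\tau'$ satisfy
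$$
M^i_\tau\ge\mathbb E[R^i_{\tau'}\mid\mathcal F_\tau]\quad\text{on }\{\tau\le\gamma_i(v)\}.\tag{3.3}
$$

(a) Take $\tau=\tau'$ rational, use (3.2), and pass to left limits. This gives $Y^i_t\ge A^i_{t-}F^i_t$ for $t>0$. At $t=0$ the same inequality holds because $\Gamma^2_0=0$.

Next take $\tau=t$ rational, and let $\tau'$ be the first time from $t$ onwards at which $V^{h_i}(X)\le h_i(X)$. By optimality of $\tau_{h_i}$, the process $H^i$ is a martingale on $[t,\tau']$. It tends to zero on $\{\tau'=\infty\}$, and $F^i_{\tau'}\ge0$ on $\{\tau'<\infty\}$. Consequently
$$
\mathbb E[R^i_{\tau'}\mid\mathcal F_t]\ge\mathbb E[C^i_{\tau'}\mid\mathcal F_t]=C^i_t,
$$
and (3.3) gives $Y^i_t\ge0$.

(b) For good $v'\le v$, we have $M^i\ge R^i$ at $\gamma_i(v')$ by (3.3), and the two sides have the same expectation. Hence $M^i=R^i$ holds $d\Gamma^i$-a.e. on $[0,\gamma_i(v)]$. Together with (3.2), this proves the second statement.

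At a common atom we get $A^1_tF^1_t=Y^1_t\ge A^1_{t-}(F^1_t)^+$ with $A^1_t<A^1_{t-}$. This forces $F^1_t=Y^1_t=0$. Then $F^2_t\le0$ by Definition 2.2, and so $0\le Y^2_t=A^2_{t-}F^2_t\le0$.

(c) Write $\gamma=\gamma_i(v)$ and $\mathcal V_t=e^{-rt}V^{g_i}(X_t)$, with $\mathcal V_\infty=0$. If $i=1$, or on $\{\sigma<\gamma\}$, we have
$$
R^i_\gamma\le p_i\int_{[0,\sigma]}H^i\,d\Gamma^j+\Big(A^i_\gamma\mathcal V_\gamma+p_i\int_{(\sigma,\gamma]}\mathcal V\,d\Gamma^j\Big).
$$
Since $\mathcal V$ is a supermartingale, the bracket has $\mathcal F_\sigma$-conditional expectation at most $A^i_\sigma\mathcal V_\sigma$. This gives the claim in these cases.

If $i=2$ and $\sigma=\gamma$, then $Y^2_\sigma=A^2_{\sigma-}F^2_\sigma$. As $v$ is good, either $A^2_{\sigma-}=A^2_\sigma$, or $\sigma$ is a common atom and $Y^2_\sigma=0$. The claim holds in both cases. ∎

*Proof of Theorem 3.2.* Let $\ell^i_t=\lambda_i+\ln A^i_t\in[0,\lambda_i]$, so that $\ell^i_{0-}=\lambda_i$. For $Y\in\mathbb R^2$ put
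$$
\Psi(\ell,Y)=w_1(\ell)y_1+w_2(\ell)y_2,\qquad y_i=e^{\lambda_i-\ell_i}Y^i .
$$
By Lemma 3.1,
$$
\partial_{\ell_i}\Psi=(\partial_iw_j)\,(y_j-\kappa y_i).\tag{3.4}
$$

The process $\ell^i$ decreases only when $\Gamma^j$ increases. A common atom does not change $\Psi(\ell_t,Y_t)$, because $Y_t=0$ there. At $d\Gamma^j$-almost every other $t\le\sigma$, the process $\ell^j$ is continuous, and Lemma 3.3 gives
$$
Y^j_t/A^j_t=F^j_t\le\kappa(F^i_t)^+\le\kappa Y^i_t/A^i_{t-}.
$$
Since $Y^i_t\ge0$, the derivative (3.4) is then non-positive for all $\ell_i\in[\ell^i_t,\ell^i_{t-}]$. Thus neither the continuous part nor the jumps of $\ell$ can decrease $\Psi$.

Moreover, $\Psi$ is linear in $Y$ with bounded positive coefficients. Hence $\Psi(\ell_t,Y_t)$, started at $0-$ and stopped at $\sigma$, is a local submartingale. It is of class (D), since $0\le Y^i\le M^i$ on $[0,\sigma]$.

On $\{\sigma=\infty\}$ we have $0\le\lim_t Y^i_t=-\lim_t A^i_tH^i_t\le0$, so $\Psi$ tends to zero. Lemma 3.3(c) now yields
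$$
\sum_iw_i(\lambda_1,\lambda_2)Y^i_0\le\mathbb E\Big[W(\ell_\sigma)\,e^{-r\sigma}\max_i(V^{g_i}-V^{h_i})(X_\sigma)\,\mathbf 1_{\{\sigma<\infty\}}\Big].
$$
On $\{\sigma<\infty\}$, some $i$ satisfies $\ell^i_\sigma\le\ln\frac{1-p_iv}{1-p_i}$. The function $W$ is continuous and at most $1$ on the axes. Letting $v\uparrow1$ through good values completes the proof. ∎

**Corollary 3.4.** *In a $\kappa$-asymmetric game without consolation, every equilibrium with $\Gamma^2_0=0$ satisfies*
$$
\kappa^{-1}(u_1\vee u_2)\le u_1\wedge u_2\le V(x)/W(\lambda_1,\lambda_2).
$$

*Proof.* At a time $\tau$, a single player with payoff $g_1\vee g_2$ can select the larger $V^{g_i}(X_\tau)$ and then stop optimally for $g_i$. Hence $D(x)\le V(x)$, and the second inequality follows from Theorem 3.2.

For good $v$ we have $u_j\le\mathbb E[G^j_{\gamma_j(v)}]\le\kappa\,\mathbb E[G^i_{\gamma_j(v)}]$. We also have $u_i\ge(1-v)\mathbb E[G^i_{\gamma_j(v)}]$. For $i=2$ this follows by stopping at $\gamma_1(v)$. For $i=1$, stop along a sequence announcing $\gamma_2(v)>0$ and use Fatou's lemma. Letting $v\downarrow0$ gives $u_j\le\kappa u_i$. ∎

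**Remark 3.5.** If $X$ is deterministic and there is no consolation, then $Y^i\equiv u_i$. Lemma 3.3(c), with $v\uparrow1$, then shows that one player is held to the safety level. The gains constructed below therefore require randomness in $X$.

## 4 Extremal games

By (3.4), the submartingale above is a martingale if $y_j=\kappa y_i$ whenever Player $j$ stops. So the ratio $y_2/y_1$ should move between $1/\kappa$ and $\kappa$, with each player stopping at only one end. This suggests a doubly reflected Brownian motion whose two local times drive the strategies.

**Theorem 4.1.** *For all $\kappa>1$ and $p_1,p_2\in(0,1)$ there is a $\kappa$-asymmetric game without consolation, with $d=3$ and $g_1(x)=g_2(x)=0<V(x)$, that satisfies Assumption 2.1 and has an equilibrium with*
$$
u_1=u_2=\frac{V(x)}{\kappa\,W(\lambda_1,\lambda_2)} .
$$

*Proof.* Let $\xi=\frac12+B+L^0-L^1$ be a Brownian motion reflected in $[0,1]$, where $L^0$ increases only at $0$ and $L^1$ only at $1$. With $c=\kappa-1/\kappa$, put
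$$
\ell^1=\lambda_1-cL^1,\qquad\ell^2=\lambda_2-cL^0,\qquad T=\inf\{t:\ell^1_t\wedge\ell^2_t<0\}.
$$
Then $T<\infty$, and at time $T$ either $(\xi,\ell^1)=(1,0)$ or $(\xi,\ell^2)=(0,0)$. Let $X$ be the process $(\xi,\ell^1,\ell^2)$ stopped at $T$. Its filtration is that of $B$ stopped at $T$. Take $r=0$ and
$$
k_1=\big(\kappa-(\kappa-1)\xi\big)e^{-\frac{\ell^1+\ell^2}{1+\kappa}},\qquad k_2=\big(1+(\kappa-1)\xi\big)e^{-\frac{\ell^1+\ell^2}{1+\kappa}},\qquad g_i=|2\xi-1|\,k_i .
$$
This game is $\kappa$-asymmetric.

The processes $M^i=e^{\ell^i-\lambda_i}k_i(X)$, stopped at $T$, are bounded martingales. Indeed, they are affine in $\xi$, and the coefficients of $dL^1$ in $dM^1/M^1$ and $dM^2/M^2$ are
$$
(\kappa-1)-\frac{c\kappa}{1+\kappa}=0\qquad\text{and}\qquad-\frac{\kappa-1}\kappa+\frac c{1+\kappa}=0 .
$$
The coefficients of $dL^0$ vanish by symmetry.

Since $\ell^i$ is non-increasing, $k_1(X)$, $k_2(X)$ and their maximum are bounded submartingales. Also $g_i\le k_i$, with equality at $X_T$. Therefore, from any starting point $y$,
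$$
V^{g_i}(y)=\mathbb E_y[k_i(X_T)],\qquad V(y)=\mathbb E_y[(k_1\vee k_2)(X_T)].
$$
By continuity of the Skorokhod map, $X_T$ is continuous in probability as a function of $y$. Assumption 2.1 follows.

Define strategies by $A^i_t=e^{\ell^i_t-\lambda_i}$ for $t<T$ and $A^i_t=1-p_i$ for $t\ge T$. They increase only when $\xi\in\{0,1\}$, where $g_i=k_i$. At most one of them jumps, and only at $T$. Lemma 2.4 shows that they form an equilibrium with $u_i=k_i(x)$. These two values agree because $\xi_0=\frac12$.

Finally, $k_j=\kappa k_i$ whenever $\ell^i$ moves. By (3.4), the process $w_1(\ell)k_1(X)+w_2(\ell)k_2(X)$ is a bounded martingale. By the last statement of Lemma 3.1, its terminal value is $(k_1\vee k_2)(X_T)/\kappa$. Taking expectations gives $W(\lambda_1,\lambda_2)\,u_i=V(x)/\kappa$. ∎

Let $U(\kappa,p_1,p_2)$ be the supremum of $(u_1\wedge u_2)/V(x)$ over all equilibria with $\Gamma^2_0=0$ of all $\kappa$-asymmetric games without consolation, in any dimension, with $V(x)>0$. Corollary 3.4 and Theorem 4.1 give
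$$
\frac1{\kappa\,W(\lambda_1,\lambda_2)}\le U(\kappa,p_1,p_2)\le\frac1{W(\lambda_1,\lambda_2)}.\tag{4.1}
$$

**Corollary 4.2.** *Write $\kappa=e^\varepsilon$ and $\lambda=-\ln(1-p)$.*

*(a) For fixed $p$, as $\varepsilon\to0$,*
$$
U(\kappa,p,p)=(1-p)\big(1+\sqrt{2\lambda\varepsilon/\pi}+o(\sqrt\varepsilon)\big).
$$

*(b) For fixed $\kappa$, as $p\to1$, the quantity $U(\kappa,p,p)$ lies between $\kappa^{-1}+o(1)$ and $1+o(1)$ times*
$$
(1-p)^{2/(1+\kappa)}\sqrt{\tfrac\pi2\,\lambda\sinh\varepsilon}.
$$

*(c) For fixed $p_1<p_2$, as $\varepsilon\to0$, we have $U(\kappa,p_1,p_2)=(1-p_1)(1+O(\varepsilon))$.*

*Proof.* In (3.1), write $2(N_1\wedge N_2)=N_1+N_2-|N_1-N_2|$ and change measure with density proportional to $\kappa^{N_1+N_2}$. This gives
$$
W(\lambda,\lambda)=e^{2\lambda/(1+\kappa)}\,\mathbb E\big[e^{-\varepsilon|\Delta|}-\tanh(\varepsilon/2)\mathbf 1_{\{\Delta=0\}}\big],\tag{4.2}
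$$
where $\Delta$ is the difference of two independent Poisson variables, each with mean $\lambda/(2\sinh\varepsilon)$.

As $\varepsilon\to0$, the prefactor in (4.2) is $e^\lambda(1+O(\varepsilon))$ and the expectation is $1-\varepsilon\mathbb E|\Delta|+O(\varepsilon)$. The central limit theorem gives $\mathbb E|\Delta|\sim\sqrt{2\lambda/(\pi\varepsilon)}$. With (4.1), this proves (a).

As $\lambda\to\infty$, the local limit theorem gives $\mathbb P(\Delta=n)\sqrt{2\pi\lambda/\sinh\varepsilon}\to1$ for each $n$, boundedly in $n$. Since $\sum_ne^{-\varepsilon|n|}-\tanh(\varepsilon/2)=2/\sinh\varepsilon$, part (b) follows.

For (c), changing measure with $\kappa^{2N_1}$ gives $w_1\ge e^{\lambda_1}\mathbb P(\tilde N_1<N_2)$, where $\tilde N_1$ is Poisson with mean $\kappa^2\lambda_1/(\kappa^2-1)$. When $\kappa^2\lambda_1<\lambda_2$, Chernoff's bound yields
$$
(1-p_1)W(\lambda_1,\lambda_2)\ge1-\exp\Big(-\frac{(\sqrt{\lambda_2}-\kappa\sqrt{\lambda_1})^2}{\kappa^2-1}\Big).
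$$
This proves the upper estimate. The lower one follows from $u_1\ge(1-p_1)V(x)/\kappa$ and Corollary 3.4. ∎

## 5 One-dimensional games

In this section $X$ is a Brownian motion started at $0$ and absorbed at $\pm1$, at time $\zeta$. We take $r=0$, $h_1=h_2=0$ and $p_1=p_2=p=1-e^{-\lambda}$. Call the game a *mirror game* if its payoffs are continuous and piecewise linear, with
$$
g_2(y)=g_1(-y),\qquad g_i(0)=0,\qquad 0\le g_i\le g_i(\pm1)=1 .
$$
A mirror game has $V^{g_1}=V^{g_2}=V\equiv1$. It satisfies both Assumption 2.1 and the assumptions of [9], and each of its equilibria has $\Gamma^1_0=\Gamma^2_0=0$. If both players are instead given the larger payoff $g_1\vee g_2$, then [9, Theorem 4.2] gives the values $u_1=u_2=1-p$.

**Theorem 5.1.**

*(a) Fix $p\in(0,1)$. For every sufficiently small $\varepsilon>0$ there is an $e^\varepsilon$-asymmetric mirror game that has an equilibrium, and in which every equilibrium satisfies*
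$$
(1-p)\Big(1+\frac{\sqrt{\lambda\varepsilon}}{5000}\Big)\le u_i\le(1-p)\big(1+\sqrt{\lambda\varepsilon}\big),\qquad i=1,2 .
$$

*(b) For every $\kappa>1$ there are $\alpha<1$ and a sequence of $\kappa$-asymmetric mirror games, with $p\to1$, each having an equilibrium with $u_1=u_2\ge(1-p)^\alpha$.*

The payoffs have peaks at geometrically spaced distances from the origin. At each scale, the side on which $X$ exits decides which player has the first good opportunity to stop.

Fix $s\in(0,\frac12]$ and an integer $m\ge1$. Until the proof of Theorem 5.1, let
$$
\kappa=\frac{1+s}{1-s},\qquad\rho=\frac{1+s}{1-s/3},\qquad\theta=\frac{1+s/3}{1-s/3},\qquad\delta=\ln\rho .
$$
Then $1<\theta<\rho<\kappa$. Since $\ln\kappa\ge2s$ and $\delta\le1.4s$, we also have $\kappa>\rho^{5/4}$.

Put $x_n=3^{n-m-1}$ and $\rho_n=\rho^{n-m}$. For $0\le n\le m$, Player 1 *owns* the point $(-1)^nx_n$ and Player 2 owns its negative. For $y=\pm x_n$, let $c_i(y)=\rho_n$ if Player $i$ owns $y$, and $c_i(y)=\rho_n/\kappa$ otherwise. Let $c_i(\pm1)=1$, and define
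$$
g_i(\cdot)=\sum_{y\in\{\pm x_0,\dots,\pm x_{m+1}\}}c_i(y)\Big(1-\frac{6\,|\cdot-y|}{|y|}\Big)^+ .\tag{5.1}
$$
The tents in this sum have disjoint supports, and the result is a $\kappa$-asymmetric mirror game.

### 5.1 Construction of an equilibrium

The value martingales will be affine in $X$ between successive scales. Their slopes must be chosen so that, on every path, one player runs out of stopping probability exactly at the last scale. We find the slopes by backward induction.

Let $\Sigma=\{(a,b)\in[-s/3,s]^2:a\vee b=s\}$. For $y,y'>0$, set $\varphi_0(y,y')=y\wedge y'$ and
$$
\varphi_{q+1}(y,y')=\max_{(a,b)\in\Sigma}\varphi_q^-\wedge\varphi_q^+,
$$
where
$$
\varphi_q^-=\varphi_q\Big(y\frac{1+a}{1-a/3},\,y'\frac{1-b}{1+b/3}\Big),\qquad\varphi_q^+=\varphi_q\Big(y'\frac{1+b}{1+b/3},\,y\frac{1-a}{1-a/3}\Big).
$$
By induction, $\varphi_q$ is positive, non-decreasing in each argument and homogeneous of degree one. It is continuous in $(s,y,y')$, including at $s=0$.

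**Lemma 5.2.** *For all $q,y,y'$ there is $(a,b)\in\Sigma$ with $\varphi_q^-=\varphi_q^+=\varphi_{q+1}(y,y')$. If $q=0$, one can take $a,b\ge0$. Moreover,*
$$
\varphi_q(y,y')\le\beta^q\sqrt{yy'},\qquad\text{where }\beta=\sqrt{\frac{1-s^2}{1-s^2/9}}<1 .
$$

*Proof.* Replacing $(y,y',a,b)$ by $(y',y,b,a)$ interchanges $\varphi_q^-$ and $\varphi_q^+$, except that each argument is multiplied by a factor in $[1/\theta,\theta]$. Hence, for every $q$,
$$
\varphi_q(y,y')\le\theta\,\varphi_q(y',y).\tag{5.2}
$$

Traverse $\Sigma$ from $(s,-s/3)$ through $(s,s)$ to $(-s/3,s)$. Along this path $\varphi_q^-$ is non-increasing and $\varphi_q^+$ is non-decreasing. Write $\varphi_q^-=\varphi_q(y_1,y_1')$ and $\varphi_q^+=\varphi_q(y_2',y_2)$.

At the start of the path, $y_1=\kappa y_2$ and $y_1'=\theta y_2'$, so (5.2) gives $\varphi_q^-\ge\varphi_q^+$. At its end, $y_2=\theta y_1$ and $y_2'=\kappa y_1'$, so $\varphi_q^-\le\varphi_q^+$. The two functions therefore meet, and by monotonicity their common value is $\varphi_{q+1}(y,y')$. Since $\varphi_0$ is symmetric, for $q=0$ they already meet between $(s,0)$ and $(0,s)$.

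Monotonicity also gives $\varphi_{q+1}(y,y')\le\varphi_q^-\vee\varphi_q^+$ at every point of $\Sigma$. At $(s,s)$ we have $y_1y_1'=y_2y_2'=\beta^2yy'$. The last claim follows by induction. ∎

**Proposition 5.3.** *If $1-p=\rho^{-m}\varphi_m(1,1)$, then the game (5.1) has an equilibrium with $u_1=u_2=\rho^{-m}$.*

*Proof.* We construct martingales $M^i$ and non-increasing processes $A^i$, and we write $k^i=M^i/A^i$. Recall that $A^i$ is controlled by Player $j$. Let $T_n$ be the first time that $|X|=x_n$. Before $T_0$, take $M^i=\rho_0$ and $A^i=1$.

At time $T_n$, label the players so that $j$ owns $X_{T_n}$. We maintain the conditions
$$
k^j_{T_n-}=\rho_n,\qquad\rho_n/\kappa\le k^i_{T_n-}\le\theta\rho_n,\qquad\varphi_{m-n}(M^j_{T_n},M^i_{T_n})=1-p,\tag{5.3}
$$
which hold for $n=0$.

*The induction step.* Let $n<m$. Choose $(a,b)$ by Lemma 5.2, with $q=m-n-1$ and $(y,y')=(M^j_{T_n},M^i_{T_n})$. On $[T_n,T_{n+1}]$, the martingale $z_t=X_t/(3X_{T_n})$ runs from $1/3$ to $\pm1$. Player $j$ owns the points $z=1/3$ and $z=-1$, and Player $i$ owns $z=-1/3$ and $z=1$. Set
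$$
M^j_t=M^j_{T_n}\frac{1-az_t}{1-a/3},\qquad M^i_t=M^i_{T_n}\frac{1+bz_t}{1+b/3}.
$$
The last condition in (5.3) then holds at $T_{n+1}$, on both exits. Define the lines
$$
\Lambda_b(z)=\rho_{n+1}\frac{1+bz}{1+b},\qquad\tilde\Lambda_a(z)=\rho_n\frac{1-az}{1-a/3}.
$$
For $a,b\in[-s/3,s]$, monotonicity in the slope gives
$$
\begin{gathered}
\Lambda_b(1)=\rho_{n+1},\qquad\Lambda_b(\tfrac13)\ge\theta\rho_n,\qquad\Lambda_b(-\tfrac13)\ge\Lambda_s(-\tfrac13)=\rho_n,\\
\rho_{n+1}/\kappa\le\Lambda_b(-1)\le\theta\rho_{n+1},\\
\tilde\Lambda_a(1)\ge\rho_{n+1}/\kappa,\qquad\tilde\Lambda_a(\tfrac13)=\rho_n,\qquad\tilde\Lambda_a(-\tfrac13)\ge\rho_n/\rho .
\end{gathered}\tag{5.4}
$$
Also $\tilde\Lambda_a(z)\le\Lambda_a(-z)$ on $[-1,1]$, with equality if $a=s$.

The strategies have at most two atoms in $[T_n,T_{n+1})$.

- At $T_n$, Player $j$ lowers $A^i$ so that $k^i=\Lambda_b(z)$ from then on. This is possible because $k^i_{T_n-}\le\theta\rho_n\le\Lambda_b(\frac13)$. At this time $k^j=\rho_n=g_j(X)$, and afterwards $k^j=\tilde\Lambda_a(z)$.
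- At the first visit to $z=-1/3$, if there is one, Player $i$ lowers $A^j$ so that $k^j=\Lambda_a(-z)$ from then on. This requires an atom only if $a<s$. In that case $b=s$, so $k^i=\rho_n=g_i(X)$ at this time.

A path that exits at $z=-1$ must first visit $z=-1/3$. So (5.4) gives the first two conditions of (5.3) at $T_{n+1}$.

*Domination of the payoffs.* By (5.4), each $k^i$ and its left limit dominate $g_i(X)$ whenever $X$ is at a peak. As a function of $X$, each of the lines is positive on $[-x_{n+1},x_{n+1}]$. At a peak $y$ in this interval, its logarithmic derivative has absolute value at most $s/((1-s)x_{n+1})\le1/|y|$. A line that dominates the peak therefore dominates the whole tent. Hence $M^i_t\ge A^i_{t-}g_i(X_t)$ on $[0,T_m]$.

*The last scale.* In the final step we take $a,b\ge0$, so that $k^i_{T_m-}\le\rho_m=1=k^j_{T_m-}$. At $T_m$ the owner $j$, whose payoff there is $1$, lowers $A^i$ so that $k^i=1$. By (5.3),
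$$
A^1_{T_m}\wedge A^2_{T_m}=M^1_{T_m}\wedge M^2_{T_m}=1-p .
$$
Thus both strategies take values in $[0,1]$, and one of them has reached $1$. Keep $M^1$ and $M^2$ constant after $T_m$, and let the other strategy jump to $1$ at time $\zeta$.

There are no common atoms, and $k^i=g_i(X)$ at every atom of $\Gamma^i$. Lemma 2.4 applies, and $u_i=\rho_0=\rho^{-m}$. ∎

### 5.2 A lower bound for every equilibrium

Value processes that start close to the safety level cannot fluctuate much, because they must stay above it. We show that the alternating ownership of the peaks forces them to fluctuate at a positive proportion of the scales.

**Proposition 5.4.** *Suppose that $1-p\le\rho_0$. In every equilibrium of the game (5.1), the excess $\eta=(u_1+u_2)/(1-p)-2$ satisfies*
$$
\eta\ge\frac{\delta\,(m/2-11)}{884\sqrt{m+1}} .
$$

*Proof.* Let $Z^i$ be the càdlàg Snell envelope of $A^ig_i(X)$, and put $k^i=Z^i/A^i$. Then $Z^i\ge1-p$ and $Z^i_0\le u_i$. Furthermore,
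$$
k^i_t\ge g_i(X_t)\ \text{ for all }t,\quad\text{with equality for $d\Gamma^i$-a.e. }t.\tag{5.5}
$$
To see the equality, note that optimality of $\gamma_i(v)$ gives $R^i\ge Z^i$, $d\Gamma^i$-a.e. A common atom would have $R^1=0$, by Lemma 3.3(b) with $v$ close to $1$. So there is no common atom, and $R^i=A^ig_i(X)$ holds $d\Gamma^i$-a.e. for both players.

Let $S_{-1}=0$, and for $0\le n\le m$ let $S_n$ be the first time that $|X|=2x_n$. Define
$$
O_n=\max_i\sup_{t,t'\in[S_n,S_{n+1}]}\big|\ln Z^i_t-\ln Z^i_{t'}\big|,\qquad e_n=\Big(\ln\frac{k^1_{S_n}\wedge k^2_{S_n}}{\rho_n}\Big)^+ .
$$

*Step 1. We have $e_0\le\eta+O_{-1}$, and $e_{n+1}\le(e_n-\delta)^++O_n$ for $0\le n<m$.*

If both strategies are constant on $[S_n,S_{n+1}]$, then each $k^i$ grows by a factor of at most $e^{O_n}$ on this interval.

Otherwise, (5.5) shows that $k^1_t\wedge k^2_t\le\rho_{n+1}$ for $d(\Gamma^1+\Gamma^2)$-a.e. $t\in(S_n,S_{n+1}]$. We can choose such a $t$ for which the mass of $(t,S_{n+1}]$ is arbitrarily small. It follows that $k^1\wedge k^2\le\rho_{n+1}e^{O_n}$ at $S_{n+1}$.

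This proves the second inequality. The first follows in the same way, since $k^1_0\wedge k^2_0\le(1+\eta)\rho_0$.

*Step 2. For $0\le n<m$, on the event $\{O_{n-1}\le\delta/8,\ e_n<\delta/2\}$ we have $\mathbb P(O_n>\delta/8\mid\mathcal F_{S_n})\ge1/11$.*

By symmetry, suppose that $X_{S_n}=2x_n$, and let $j$ own $x_n$. Then $i$ owns $3x_n$ and $j$ owns $-3x_n$. We distinguish two cases.

Suppose first that $k^i_{S_n}<\rho_ne^{\delta/2}$. With conditional probability $1/3$, the process $X$ reaches $3x_n$ before $1.5x_n$. Assume that this happens and that $O_n\le\delta/8$. The process visited $x_n$ during $[S_{n-1},S_n]$, and $k^j\ge\rho_n$ at that time. Since $A^j$ is non-increasing, from $S_n$ up to and including the arrival at $3x_n$ we have
$$
k^j\ge\rho_ne^{-\delta/4}>\rho_{n+1}/\kappa\ge g_j(X).
$$
By (5.5), $A^i$ is constant during this time. So $k^i<\rho_ne^{5\delta/8}<g_i(3x_n)$ on arrival, which contradicts (5.5).

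Suppose instead that $k^i_{S_n}\ge\rho_ne^{\delta/2}$, so that $k^j_{S_n}<\rho_ne^{\delta/2}$. With conditional probability $1/11$, the process $X$ reaches $-3x_n$ before $2.5x_n$. Assume that this happens and that $O_n\le\delta/8$. Then $k^i>\rho_n\ge g_i(X)$ up to and including the arrival, so $A^j$ is constant. Hence $k^j<\rho_ne^{5\delta/8}<g_j(-3x_n)$ on arrival, which again contradicts (5.5).

*Step 3. The total oscillation is small.*

Write $Z^i/(1-p)=\hat M^i-K^i$ for the Doob–Meyer decomposition. The martingales $\hat M^i$ are continuous and at least $1$. Moreover, $\hat M^1_0+\hat M^2_0\le2+\eta$ and $\mathbb E[K^1_\infty+K^2_\infty]\le\eta$. Let
$$
\vartheta=\inf\{t:\hat M^1_t+\hat M^2_t>2+2\eta\},\qquad Q=\sum_{n=-1}^{m-1}O_n\mathbf 1_{\{S_{n+1}\le\vartheta\}} .
$$
The maximal inequality gives $\mathbb P(\vartheta=\infty)\ge1/2$. The stopped martingale $\hat M^i_{\cdot\wedge\vartheta}$ takes values in $[1,1+2\eta]$, so its variance is at most $\eta^2$.

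By Doob's $L^2$ inequality, the expected oscillation of this martingale over $[S_n,S_{n+1}]$ is at most four times the $L^2$ norm of its increment there. The logarithm is $1$-Lipschitz on $[1,\infty)$. Summing over both players and the $m+1$ intervals, and using the Cauchy–Schwarz inequality, we obtain
$$
\mathbb E[Q]\le8\eta\sqrt{m+1}+\eta\le9\eta\sqrt{m+1}.
$$

*Step 4. Counting scales.*

Call $n\in\{0,\dots,m-1\}$ *live* if $S_n\le\vartheta$. The expected number of live $n$ is at least $m/2$.

By Step 1, $e_n\wedge\delta\le e_n-e_{n+1}+O_n$. Summing this over all live $n$ but the last, and using $e_n\wedge\delta\le e_n$ for the last, gives
$$
\sum_{n\text{ live}}e_n\wedge\delta\le\eta+Q .
$$
So at most $2(\eta+Q)/\delta$ live $n$ have $e_n\ge\delta/2$. At most $8Q/\delta$ live $n$ have $O_{n-1}>\delta/8$. Step 2 applies to all the remaining live $n$, and at most $8Q/\delta+1$ live $n$ have $O_n>\delta/8$. Therefore
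$$
\frac m2\le\frac{2\eta+10\,\mathbb E[Q]}\delta+11\Big(\frac{8\,\mathbb E[Q]}\delta+1\Big)\le11+\frac{884\,\eta\sqrt{m+1}}\delta .\qquad∎
$$

*Proof of Theorem 5.1.* (a) Let $s_*=\tanh(\varepsilon/2)$, so that $(1+s_*)/(1-s_*)=e^\varepsilon$. Let $\delta_*\sim2\varepsilon/3$ be the corresponding value of $\delta$, and take $m=\lceil\lambda/\delta_*\rceil$.

The function $s\mapsto\rho^{-m}\varphi_m(1,1)$ is continuous. It equals $1$ at $s=0$, and by Lemma 5.2 it is at most $1-p$ at $s=s_*$. Choose $s\in(0,s_*]$ at which it equals $1-p$. The game (5.1) is then $e^\varepsilon$-asymmetric, and Proposition 5.3 provides an equilibrium with values $\rho_0=e^{-m\delta}\ge1-p$.

The upper bound for all equilibria follows from Corollaries 3.4 and 4.2(a), since $2/\pi<1$. Applied to the equilibrium just found, it gives $m\delta\to\lambda$ as $\varepsilon\to0$. Hence $\delta\sim2\varepsilon/3$.

By Proposition 5.4, every equilibrium satisfies
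$$
\frac\eta2\ge(1+o(1))\frac{\sqrt{2\lambda\varepsilon/3}}{3536},
$$
where the $o(1)$ does not depend on the equilibrium. Corollary 3.4 gives $u_1\wedge u_2\ge e^{-\varepsilon}(1-p)(1+\eta/2)$. Since $\sqrt{2/3}/3536>1/5000$, the lower bound follows.

(b) Fix $s\in(0,\frac12]$ such that $(1+s)/(1-s)$ is at most the given $\kappa$. For each $m$, define $p$ by $1-p=\rho^{-m}\varphi_m(1,1)$. Lemma 5.2 gives $1-p\le(\beta/\rho)^m\to0$. With $\alpha=\ln\rho/\ln(\rho/\beta)<1$, the equilibrium of Proposition 5.3 has $u_i=\rho^{-m}\ge(1-p)^\alpha$. ∎

**Remark 5.5.** In the games of Theorem 5.1(a), no equilibrium holds either player to the safety level, or to within $O(\varepsilon)$ of it. Thus no choice of equilibrium extends the indifference principle of [9] to all nearly symmetric games with an error smaller than order $\sqrt\varepsilon$.

Our examples depend on $\varepsilon$, and we do not claim that this rate occurs for perturbations of one fixed symmetric game. We also do not know whether the constant $\sqrt{2/\pi}$ and the exponent $2/(1+\kappa)$ can be attained when $d=1$.
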